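# Targeted Maximum Likelihood Learning: Global Linear Convergence under Small Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Targeted maximum likelihood estimation (TMLE) debiases a plug-in estimator by repeating a likelihood update until an estimating equation holds. The general analysis of Li and Gan yields accuracy $\delta$ after $O(\delta^{-2})$ updates, with no rate for the iterates. We show that an arbitrarily small random error in each update gives *global linear convergence*. Consider a smooth target of any dimension whose estimating equation has regular roots. From every initial estimator, the perturbed iterates converge almost surely and geometrically to an *exact* root, provided they stay where the smoothness bounds hold. The expected number of updates is $O(\log^2(1/\delta))$, with a constant polynomial in the inverse noise level. No contraction or Łojasiewicz condition is needed. For smooth functions of moments, both provisos hold for almost every interior value of the empirical moments. The noise cannot be dropped: ordinary TMLE for a variance can need order $1/\delta$ updates.

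## 1 Introduction

A plug-in estimator inherits the bias of the fitted distribution at which it is evaluated. TMLE [1] corrects this by tilting the fit along the influence function of the target, refitting the tilt by maximum likelihood, and repeating. Its statistical theory starts from a fit that solves the influence-function equation, so one needs to know whether the loop delivers such a fit, and how fast.

Existing answers are partial. Díaz and Rosenblum [3] study exponential-family fluctuations. Universal least favorable submodels [4] replace the loop by a flow. Liu, Lopatto and Malenica [5] prove that this flow reaches a root for weighted average treatment effects, under local conditions on the initial fit. Convergence is often simply assumed, as in [6].

The closest work is that of Li and Gan [2], whose Theorem 4 asserts convergence of the iterates from any start, without a rate. Their descent argument shows that the fluctuation parameters are square-summable, which gives a score of size $\delta$ within $O(\delta^{-2})$ updates. The passage from there to a limit, their display (C.21), uses Cauchy–Schwarz with the infinite factor $(\sum_k 1)^{1/2}$. We therefore use their descent argument but not their theorem.

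The difficulty is that the roots form a continuum. Some attract the iteration, some repel it, and near the neutral ones it can stall. In the spirit of smoothed analysis [7], we study the loop when each update carries a small relative random error.

That noise can stabilize linear dynamics is classical [8]. For stochastic gradient descent, Wojtowytsch [9] obtains linear rates under a Łojasiewicz inequality. Chemnitz and Engel [10] show that the sign of a Lyapunov exponent determines which minima lie in the support of the limit, leaving exponent zero aside. A global rate requires estimates that hold uniformly through exponent zero. We obtain them by combining a construction of Benoist and Quint [11] with a drift dichotomy in the style of Lamperti [12].

**Our contributions**

- **Global Linear Convergence.** For any target dimension and any positive noise level, the perturbed iterates have finite length and converge geometrically to an exact root (Theorem 1(i)).
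- **Iteration Complexity.** The bound $O(\delta^{-2})$ improves to $O(\log^2(1/\delta))$ in expectation, uniformly in the initial estimator (Theorem 1(ii)).
- **No Assumption on the Run.** For smooth functions of moments, which include all smooth targets on finite sample spaces, we prove that the run stays bounded and that its roots are generically regular (Theorem 2).
- **Necessity of the Noise.** Under the same assumptions, the unperturbed loop can be exponentially slower (Theorem 3).

## 2 Preliminaries on Plug-in Estimation

**Notation.** The observations $O_1,\dots,O_n\in\mathcal O$ have law $P_0$ and empirical measure $\mathbb P_n$. We write $Pf=\int f\,dP$, and $|\cdot|$ for the Euclidean norm. The data are held fixed, so $\Pr$ and $\mathbb E$ refer to the randomness of the algorithm. All sets and maps are Borel.

**Plug-in bias.** Let $\Psi$ be an $\mathbb R^d$-valued target with influence function $D^*(p)$. The von Mises expansion at a fitted density $p$ reads

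$$\Psi(p)-\Psi(p_0)=(\mathbb P_n-P_0)D^*(p)-\mathbb P_nD^*(p)+\text{second-order remainder}.$$

TMLE removes the middle term by seeking a solution of

$$\mathbb P_nD^*(p)=0.\tag{1}$$

## 3 Warm-up: The Perturbed TMLE Template

We index densities $p_x$ by a *state* $x$ in a Banach space $\mathbb B$. Given a loss $\mathbf L$, the empirical risk and score are

$$R(x)=\mathbb P_n\mathbf L(p_x),\qquad F(x)=\mathbb P_nD^*(p_x).$$

A zero of $F$ is called a *root*.

**Definition 1** (Fluctuation Submodel). A submodel through $x$ is a map $\epsilon\mapsto x(\epsilon)$ on a convex set $\mathcal R_x\subset\mathbb R^d$, with $x(0)=x$, such that $r_x(\epsilon)=R(x(\epsilon))$ satisfies $\nabla r_x(0)=-F(x)$ and has a minimizer $\epsilon_x$. The TMLE update and its gain are

$$T(x)=x(\epsilon_x),\qquad G(x)=R(x)-R(T(x)).$$

**Definition 2** (Perturbed Update). Fix $\eta\in(0,1]$, an integer $m\ge d$, and a linear map $H:\mathbb R^m\to\mathbb B$ with $\|H\|\le1$. With $\xi$ uniform on the unit ball of $\mathbb R^m$, set

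$$x^+=T(x)+\eta\sqrt{G(x)}\,H\xi.\tag{2}$$

**Algorithm 1** Perturbed TMLE

```
Input: data, initial state x_0, noise directions H, noise level η.
for k = 0, 1, 2, ...
    compute T(x_k) and G(x_k)                 \\ usual targeting step
    draw an independent ξ_{k+1}, uniform on the unit ball
    x_{k+1} ← T(x_k) + η √G(x_k) H ξ_{k+1}    \\ relative perturbation
Output: Ψ evaluated at the limiting density.
```

Setting $\eta=0$ recovers ordinary TMLE. The noise shrinks with the step and vanishes at roots. Implementing it requires no derivative of $D^*$.

**Example 1** (Log-density States). Let $\mathbb B$ be the bounded measurable functions on $\mathcal O$ modulo constants, with $\|x\|=\frac12(\sup x-\inf x)$. For an initial density $p^0>0$, put $p_x\propto p^0e^x$ and $\mathbf L(p)=-\log p$. The three submodels of [2] are

$$x(\epsilon)=x+\log\chi(\epsilon^\top D^*(p_x)),\qquad \chi(t)=1+t,\quad e^t,\quad\text{or}\quad 1+\tanh t.$$

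Take $H\xi=\xi^\top f$, where $f:\mathcal O\to\mathbb R^m$ satisfies $|f|\le1$. Then (2) multiplies the usual update by $\exp(\eta\sqrt G\,\xi^\top f)$ and renormalizes. Since $\|\log(p_x/p_{x'})\|_\infty\le2\|x-x'\|$, convergence of states implies uniform convergence of log-densities.

## 4 Main Results

Fix a set $\mathcal X\subset\mathbb B$ and a constant $K\ge2$. The following assumptions are required at every $x$ in the open $1/K$-neighborhood $\mathcal N$ of $\mathcal X$.

**Assumption 1** (Boundedness). The quantities $|R(x)|$, $|F(x)|$, $G(x)$ and $\|T(x)-x\|$ are at most $K$, and $R(x^+)\ge-K$ for every value of $\xi$.

**Assumption 2** (Curvature). The set $\mathcal R_x$ contains $\{|\epsilon|\le1/K\}$, the function $r_x$ is convex, and $\mathcal I(x):=\nabla^2r_x(0)\succeq K^{-1}\mathrm{Id}$. Moreover,

$$R(x'+Hh)+R(x'-Hh)\le2R(x')+|h|^2\qquad(x'\in\mathbb B,\ h\in\mathbb R^m).\tag{3}$$

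**Assumption 3** (Smoothness). There is a linear map $X(x):\mathbb R^d\to\mathbb B$ such that, for $|\epsilon|\le1/K$,

$$\|x(\epsilon)-x-X(x)\epsilon\|\le K|\epsilon|^2,\qquad\|\nabla^2r_x(\epsilon)-\mathcal I(x)\|\le K|\epsilon|.$$

The maps $X$, $\mathcal I$ and the Fréchet derivative $F'$ are bounded by $K$ and $K$-Lipschitz on $\mathcal N$.

**Assumption 4** (Regular Roots). If $|F(x)|\le1/K$, then $|z^\top F'(x)H|\ge1/K$ for every unit vector $z\in\mathbb R^d$.

Assumptions 1–3 are quantitative counterparts of the standing assumptions in [2]. Assumption 4 corresponds to the surjectivity that [2] imposes in its Theorem 3 to make the roots a manifold. It is not a hypothesis of Theorem 4 there. If $\mathcal X$ is compact and $F'$ is onto at each root in $\mathcal X$, a finite covering supplies a suitable $H$ and $K$. We impose nothing on the Jacobian $F'X$ along the submodel, which may be singular or make the update unstable.

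**Remark 1.** In Example 1, inequality (3) always holds, because the second derivative of $R$ along $Hh$ is a variance bounded by $|h|^2$. The matrix $\mathcal I(x)$ equals $P_xD^*D^{*\top}$ for the exponential link and $\mathbb P_nD^*D^{*\top}$ for the other two. Direct differentiation verifies Assumptions 1–3 for bounded $\mathcal X$ if, on a uniform neighborhood of $\mathcal X$:

- the map $x\mapsto D^*(p_x)$ is bounded and has a bounded Lipschitz derivative, in supremum norm;
- the matrix $\mathcal I(x)$ is uniformly positive definite;
- $\epsilon$ ranges over a fixed closed ball, of any radius for the exponential link and small enough for the other two.

### 4.1 Global linear convergence

Define the exit time and the time to accuracy $\delta$ by

$$\zeta=\inf\{k:x_k\notin\mathcal X\},\qquad k_\delta=\inf\{k:|F(x_k)|\le\delta\}.$$

In [2] the iterates are assumed to remain in a model with uniform constants, which is the case $\zeta=\infty$.

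**Theorem 1** (Global Linear Convergence). *There is an absolute constant $a$ with the following property. Let Assumptions 1–4 hold, put $Q=Km/\eta$, and start Algorithm 1 at any $x_0\in\mathcal X$ with $F(x_0)\ne0$.*

*(i) There is a random variable $W\ge1$ with*

$$\mathbb E\,W^{1/16}\le Q^a\max\{1,\log(1/|F(x_0)|)\}^{1/4}$$

*such that, almost surely on $\{\zeta=\infty\}$, the iterates converge to a root and*

$$|F(x_k)|+\sum_{j\ge k}\|x_{j+1}-x_j\|\le Q^a\,W e^{-k/W}\qquad\text{for all }k\ge0.$$

*(ii) For every $\delta\in(0,1]$, we have $\mathbb E\min(k_\delta,\zeta)\le Q^a\log^2(e/\delta)$.*

*(iii) The accumulated noise satisfies*

$$\mathbb E\sup_k\Big|\sum_{j<\min(k,\zeta)}\eta\sqrt{G(x_j)}\,\xi_{j+1}\Big|^2\le16K\eta^2.$$

By (i) and Markov's inequality, $O(\log(1/\delta))$ updates suffice on $\{\zeta=\infty\}$ for a fixed start and a fixed confidence level.

**Remark 2.** Assumption 4 can be exchanged for a slight reweighting of the data. In the setting of Remark 1, adjoin weights $\omega\in[1/(2n),2/n]^n$ to the state, initially all $1/n$. Replace $\mathbb P_n$ by $\sum_i\omega_i\delta_{O_i}$, and let $H$ perturb only $\omega$, through the identity map. The risk is linear in $\omega$, so (3) holds, and $|z^\top F'H|^2=\sum_i(z^\top D^*(p_x)(O_i))^2$. Theorem 1 therefore applies as soon as $\mathbb P_nD^*D^{*\top}$ is also uniformly positive definite. The limit solves the weighted equation, and by (iii) the weights move by $O(\eta)$ in root mean square.

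### 4.2 When does the run stay in the model?

Under the log-likelihood loss, a sublevel set of the risk is a natural choice of $\mathcal X$.

**Lemma 1** (Confinement). *In Example 1, $\Pr\{\sup_kR(x_k)>R(x_0)+t\}\le e^{-t/(4\eta^2)}$ for every $t>0$.*

Now let $f:\mathcal O\to\mathbb R^m$ satisfy $|f|\le1$ and have nonsingular covariance under $p^0$. Let $\mathcal C$ be the interior of the convex hull of the support of $f$ under $p^0$.

**Theorem 2** (Functions of Moments). *Let $\Psi(p)=\psi(Pf)$, where $\psi:\mathcal C\to\mathbb R^d$ is $C^\infty$ with derivative of rank $d$. Use the log-likelihood loss, the exponential submodel with $\mathcal R_x=\mathbb R^d$, and $H\xi=\xi^\top f$.*

*There is a Lebesgue-null set $\mathcal E$, depending only on $\psi$, with the following property. If $\mathbb P_nf\in\mathcal C\setminus\mathcal E$, then for every such $p^0$ and every $\eta\in(0,1]$, Algorithm 1 converges almost surely, at a geometric rate, to a solution of (1).*

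*Suppose also that $\psi$ extends to a smooth semialgebraic map with derivative of rank $d$, that $P_0f\in\mathcal C$, and that $f$ has nonsingular covariance under $P_0$. Then the sampling probability of $\{\mathbb P_nf\in\mathcal C\setminus\mathcal E\}$ tends to one as $n\to\infty$.*

The semialgebraic case includes covariances, correlations and least-squares coefficients of bounded variables. The initial estimator may be arbitrarily misspecified.

### 4.3 Is the perturbation needed?

**Theorem 3** (Stalling without Noise). *Let $\Psi$ be the variance on $\{-1,0,1\}$, and let the sample contain these points $55$, $74$ and $15$ times. For the exponential submodel, Assumptions 1–4 hold on a compact set $\mathcal X$ with the following property. There is $c_1>0$ such that, for every small $\delta$, some start $x_0\in\mathcal X$ with $|F(x_0)|=2\delta$ gives $\min(k_\delta,\zeta)\ge c_1/\delta$ when $\eta=0$.*

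## 5 Proof Overview

Complete proofs are in the appendix.

*Proof Sketch of Theorem 1.* The expected risk falls by half the gain at each step, so few steps have a large score. When the score is small, the state barely moves and the score evolves like a product of random matrices. After a bounded correction, its level $u=\log(1/|F|)$ is a random walk with nearly constant drift and nondegenerate increments.

At level $L$ there are two cases. If the drift is below a small multiple of $1/L$, the fluctuations dominate and $u^{1/4}$ contracts in expectation. Otherwise $u$ either grows linearly forever or falls back to about $L/2$. In both cases an epoch either lasts forever, with geometric convergence, or contributes to a fixed-factor contraction of $\mathbb E u^{1/4}$. Summing over epochs gives the theorem. □

*Proof Sketch of Theorem 2.* The iterates remain in an exponential family whose risk has compact sublevel sets. Lemma 1 confines the run, and the transversality theorem gives regular roots. □

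*Proof Sketch of Theorem 3.* At one root the linearized update multiplies the score by exactly $-1$. Nearby runs oscillate and make only second-order progress. □

## 6 Discussions

A relative perturbation of any positive size makes targeting globally linearly convergent. The result has three limits. It does not assert convergence for $\eta=0$. Its exponents are not optimized, so it does not prescribe a practical value of $\eta$. It concerns the solution of (1), and efficiency still requires the usual empirical-process and remainder conditions. It would be interesting to know whether a single random perturbation of the problem can replace the fresh noise at each step.

## References

[1] M. J. van der Laan and D. Rubin. Targeted maximum likelihood learning. *International Journal of Biostatistics*, 2(1), 2006.

[2] D. Li and K. Gan. Targeted maximum likelihood learning: An optimization perspective. *NeurIPS*, 2025.

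[3] I. Díaz and M. Rosenblum. Targeted maximum likelihood estimation using exponential families. *International Journal of Biostatistics*, 11(2), 2015.

[4] M. J. van der Laan and S. Gruber. One-step targeted minimum loss-based estimation based on universal least favorable one-dimensional submodels. *International Journal of Biostatistics*, 12(1), 2016.

[5] Y. Liu, P. Lopatto, and I. Malenica. One-step TMLE for weighted average treatment effects. arXiv:2604.00198, 2026.

[6] B. Cho, Y. Mukhin, K. Gan, and I. Malenica. Kernel debiased plug-in estimation. *ICML*, 2024.

[7] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms. *Journal of the ACM*, 51(3), 2004.

[8] L. Arnold, H. Crauel, and V. Wihstutz. Stabilization of linear systems by noise. *SIAM Journal on Control and Optimization*, 21(3), 1983.

[9] S. Wojtowytsch. Stochastic gradient descent with noise of machine learning type. Part I: Discrete time analysis. arXiv:2105.01650, 2021.

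[10] D. Chemnitz and M. Engel. Characterizing dynamical stability of stochastic gradient descent in overparameterized learning. arXiv:2407.20209, 2024.

[11] Y. Benoist and J.-F. Quint. Central limit theorem for linear groups. *Annals of Probability*, 44(2), 2016.

[12] J. Lamperti. Criteria for the recurrence or transience of stochastic process. I. *Journal of Mathematical Analysis and Applications*, 1, 1960.

[13] L. D. Brown. *Fundamentals of Statistical Exponential Families*. IMS, 1986.

[14] V. Guillemin and A. Pollack. *Differential Topology*. Prentice-Hall, 1974.

# Appendix

Appendix A studies a single update. Appendices B, C and D prove Theorems 1, 2 and 3.

## A Proof Preliminaries

The letter $C$ denotes a positive quantity bounded by $Q^{a'}$ for an absolute constant $a'$, and $c$ denotes the reciprocal of such a quantity. Both may change from line to line. The notation $O(\cdot)$ hides a factor $C$, whereas $\lesssim$ hides an absolute constant. Let $\mathcal N'$ be the open $1/(2K)$-neighborhood of $\mathcal X$. Put

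$$A=\mathrm{Id}+F'X\mathcal I^{-1},\qquad S=(2\mathcal I)^{-1/2},\qquad B=\eta F'H.$$

On $\mathcal N$, the maps $A$, $B$ and $x\mapsto|S(x)y|$, for unit $y$, are bounded by $C$ and $C$-Lipschitz. Also $|S(x)y|\ge c|y|$.

**Lemma 2** (One Update). *Let $x\in\mathcal N'$ and $y=F(x)$. Then*

$$G(x)\ge c|y|^2,\qquad\|x^+-x\|\le C|y|,\qquad\mathbb E R(x^+)\le R(x)-G(x)/2.$$

*If $|y|\le c$, then $T(x)=x+X(x)\mathcal I(x)^{-1}y+O(|y|^2)$ and*

$$F(x^+)=A(x)y+|S(x)y|\,B(x)\xi+O(|y|^2).\tag{A.1}$$

*Proof.* On the ball $|\epsilon|\le1/(2K^2)$, the eigenvalues of $\nabla^2r_x$ lie in $[1/(2K),2K]$. Testing $\epsilon=y/(2K^3)$ gives $G(x)\ge|y|^2/(4K^3)$. This is the descent estimate of [2]. By (3) and the symmetry of $\xi$,

$$\mathbb ER(x^+)\le R(T(x))+\eta^2G(x)/2\le R(x)-G(x)/2.$$

Suppose $|y|<1/(8K^3)$. On the same ball,

$$r_x(\epsilon)\ge r_x(0)-|y||\epsilon|+|\epsilon|^2/(4K).$$

Thus $r_x(\epsilon)>r_x(0)$ when $4K|y|<|\epsilon|\le1/(2K^2)$, and by convexity also for larger $|\epsilon|$. Hence $|\epsilon_x|\le4K|y|$ and $\nabla r_x(\epsilon_x)=0$. Taylor expansion gives

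$$\epsilon_x=\mathcal I(x)^{-1}y+O(|y|^2),\qquad G(x)=|S(x)y|^2+O(|y|^3).$$

Consequently $\sqrt{G(x)}=|S(x)y|+O(|y|^2)$. The formula for $T(x)$ and the bound $\|x^+-x\|\le C|y|$ follow. For $|y|\ge1/(8K^3)$, that bound follows from Assumption 1. Finally, if $|y|\le c$, the segment $[x,x^+]$ lies in $\mathcal N$, and expanding $F$ along it gives (A.1). □

In particular, roots are absorbing. If $t$ is a stopping time with $x_k\in\mathcal N'$ for all $k<t$, then telescoping and Assumption 1 give

$$\mathbb E\sum_{k<t}G(x_k)\le4K.\tag{A.2}$$

**Lemma 3** (Anti-concentration). *Let $x\in\mathcal N'$ and $y=F(x)\ne0$. For every unit vector $z$ and every $t>0$,*

$$\Pr\big\{x^+\in\mathcal N',\ |F(x^+)|\le1/K,\ |z^\top F(x^+)|\le t|y|\big\}\le Ct.$$

*Proof.* Put $s=\eta\sqrt{G(x)}\in[c|y|,\sqrt K]$ and $g(\xi)=z^\top F(T(x)+sH\xi)$. By Assumption 4, the event is a union of sets $E_1,\dots,E_m$, with $|\partial_jg|\ge s/(Km)$ on $E_j$.

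Let $r=1/(2K^3m)$. Within distance $r$ of a point of $E_j$, the state stays in $\mathcal N$ and $\partial_jg$ changes by at most $Ks^2r\le s/(2Km)$. Cut each chord of the unit ball parallel to the $j$th axis into at most $\lceil2/r\rceil$ intervals of length at most $r$. On an interval meeting $E_j$, the function $g$ is monotone with slope at least $s/(2Km)$ in absolute value. So $E_j$ occupies length at most $4Kmt|y|/s\le Ct$ in that interval.

The unit ball of $\mathbb R^m$ contains a double cone over the unit ball of $\mathbb R^{m-1}$. Their volumes therefore satisfy

$$\mathrm{vol}_{m-1}/\mathrm{vol}_m\le m/2.\tag{A.3}$$

Fubini's theorem gives $\Pr(E_j)\le Ct$. Now sum over $j$. □

## B Proof of Theorem 1

### B.1 The level of the score as a random walk

**Lemma 4** (Corrected Logarithm). *There are $1\le b\lesssim\log Q$ and $v\in[c,1]$ with the following property. Let $\bar x\in\mathcal X$ satisfy $|F(\bar x)|\le1/K$. Then there exist $\mu\in\mathbb R$ and a function $V$ on $\mathbb R^d\setminus\{0\}$ with $|V(y)-\log|y||\le b$, for which the following holds.*

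*Let $F(x)\ne0$ and $\varrho:=|F(x)|+\|x-\bar x\|\le c$. Then $0<|F(x^+)|\le e^b|F(x)|$ almost surely, and $\Delta=V(F(x))-V(F(x^+))$ satisfies*

$$\Delta\ge-b,\qquad\mathbb E\Delta^2\le b^2,\qquad\mathbb E\min(\Delta^2,1)\ge v,\qquad|\mathbb E\Delta-\mu|\le C\varrho^{1/4}.$$

*Proof.* **Step 1: a linear model.** Evaluate $A,S,B$ at $\bar x$, and set $Y(y)=Ay+|Sy|B\xi$. Let $\Theta$ be a uniformly distributed $m\times d$ matrix with orthonormal columns, independent of $\xi$. Put $M=A+|\xi|\,B\Theta S$. Then $\|M\|\le C$, and by rotation invariance $My$ has the law of $Y(y)$ for each $y$.

By (A.3), the projection of $\xi$ on any unit vector has density at most $m/2$. For unit $z$, Assumption 4 gives $|B^\top z|\ge\eta/K$. Hence

$$\Pr\{|z^\top My|\le t\}\le Ct\qquad(|y|=|z|=1).\tag{B.1}$$

**Step 2: the function $V$.** By (B.1), $M^\top z\ne0$ almost surely for each unit $z$. By dominated convergence, the chain $z\mapsto z'=M^\top z/|M^\top z|$ on the unit sphere is Feller. It therefore has a stationary probability measure $\pi$. Following [11], define

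$$V(y)=\int\log|z^\top y|\,\pi(dz),\qquad\mu=-\int\mathbb E\log|M^\top z|\,\pi(dz).$$

All terms in the identity $\log|z^\top My|=\log|M^\top z|+\log|z'^\top y|$ are bounded above. Integrating it and using stationarity gives

$$\mathbb EV(My)=V(y)-\mu.\tag{B.2}$$

For unit $y$ and $z$, (B.1) yields

$$-1-\log C\le\mathbb E\log|z^\top My|\le\mathbb E\log|M^\top z|\le\log C.$$

Thus $|\mu|$ and $|\mathbb EV(My)|$ are $\lesssim\log Q$, and by (B.2) so is $|V(y)|$. Since $V(ty)=V(y)+\log t$ for $t>0$, the bound on $V(y)-\log|y|$ follows.

**Step 3: spread of the increments.** Let $\Delta_0=V(y)-V(Y(y))$, so that $\mathbb E\Delta_0=\mu$. By homogeneity take $|y|=1$. Since $B$ has a right inverse of norm at most $C$, we can write $Y(y)=|Sy|B(\xi+q)$ with $|q|\le C$.

Multiplying $Y(y)$ by $1+t$ amounts to replacing $\xi$ by $(1+t)\xi+tq$. When $t|q|<1$, both vectors are uniform on balls containing the centered ball of radius $1-t|q|$. Their total variation distance is therefore at most

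$$1-\Big(\frac{1-t|q|}{1+t}\Big)^m\le mt(1+|q|).$$

Choose $t=c$, independent of $y$ and $\bar x$, so that this is at most $1/4$. Put $\lambda=\frac12\log(1+t)$. The disjoint events $\{|\Delta_0|<\lambda\}$ and $\{|\Delta_0-2\lambda|<\lambda\}$ have probabilities within $1/4$ of each other. The first thus has probability at most $5/8$, and

$$\mathbb E\min(\Delta_0^2,1)\ge3\lambda^2/8=:4v.$$

**Step 4: the actual update.** Let $y=F(x)$, and couple $Y=Y(y)$ with $Y'=F(x^+)$ through the same $\xi$. Lemma 2 gives $|Y'-Y|\le C\varrho|y|$. For $\varrho\le c$ we have $x,x^+\in\mathcal N'$ and $|Y'|\le1/K$.

Put $J_z=\min(|z^\top Y|,|z^\top Y'|)/|y|$. Lemma 3 and (B.1) give $\Pr\{J_z\le t\}\le Ct$, so $\mathbb EJ_z^{-1/2}\le C$. Since $\log(1+t)\le4t^{1/4}$,

$$\big|\log|z^\top Y'|-\log|z^\top Y|\big|\le4(C\varrho/J_z)^{1/4}.$$

Integrating in $z$ and applying Jensen's inequality gives $\mathbb E(\Delta-\Delta_0)^2\le C\varrho^{1/2}$. This proves the estimate on $\mathbb E\Delta$. It also gives

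$$\|\min(|\Delta|,1)\|_{L^2}\ge2\sqrt v-C\varrho^{1/4}\ge\sqrt v\qquad(\varrho\le c).$$

The remaining claims follow from $|Y'|\le C|y|$ and $\Pr\{|Y'|\le t|y|\}\le Ct$, after enlarging $b$ to another absolute multiple of $\log Q$. □

### B.2 One epoch

Write $u_k=\log(1/|F(x_k)|)$ and $\sigma_\Lambda=\inf\{k:u_k\ge\Lambda\}$.

**Lemma 5** (Epoch Estimate). *There is $L_*\lesssim\log Q$ such that the following holds. Let $x_0\in\mathcal X$ and $L=u_0\in[L_*,\infty)$. Then there are an integer $1\le N\le CL^4$ and a stopping time $1\le\tau\le\infty$ such that:*

*(a) $x_k\in\mathcal N'$ and $|F(x_k)|\le e^{1-L/2-k/N}$ for $k<\tau$;*

*(b) $u_\tau\ge1$ on $\{\tau<\infty\}$, and $\mathbb E[u_\tau^{1/4};\tau<\infty]\le0.999\,L^{1/4}$;*

*(c) $\mathbb E[\tau;\tau<\infty]\le N$;*

*(d) $\mathbb E\min(\tau,\sigma_\Lambda)\le CL\Lambda$ for every integer $\Lambda\ge L$.*

*Proof.* Set

$$\mu_0=\frac v{96L},\qquad\theta=\frac{\mu_0}{4b^2},\qquad\gamma=\frac{\theta\mu_0}4,\qquad N=\lceil\gamma^{-2}\rceil\le CL^4.$$

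We show that one of the following two stopping times works:

$$\tau'=\min\big(N,\ \inf\{k:|u_k-L|>L/2\}\big),\qquad\tau''=\inf\{k:u_k<L/2+k/N\}.$$

For either choice, the score bound in (a) holds by definition. Lemma 2 and induction give $\|x_k-x_0\|\le CNe^{-L/2}$ for $k\le\tau$, provided this quantity is less than $1/(2K)$.

Take $L_*$ to be a large enough absolute multiple of $\log Q$. For $L\ge L_*$, the proviso then holds and $L\ge10^4b$. Moreover, Lemma 4 applies with $\bar x=x_0$ at every step before $\tau$, and its drift error satisfies $C(Ne^{-L/2})^{1/4}\le\mu_0$. This proves (a), and it gives $u_\tau\ge L/2-b\ge1$.

Put $U_k=-V(F(x_k))$, so that $|U_k-u_k|\le b$. Let $\mathbb E_k$ denote conditional expectation given the first $k$ updates. For $k<\tau$, the increment $\Delta=U_{k+1}-U_k$ obeys the bounds of Lemma 4, with $|\mathbb E_k\Delta-\mu|\le\mu_0$.

**Case 1: $\mu\le2\mu_0$.** Take $\tau=\tau'$. For $k<\tau$ we have $\mathbb E_k\Delta\le v/(32L)$ and $U_k\le2L$, and both $U_k$ and $U_{k+1}$ are at least $L/4$. For $t\ge-1$,

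$$\sqrt{1+t}=1+\tfrac t2-\tfrac12(\sqrt{1+t}-1)^2\le1+\tfrac t2-\tfrac1{12}\min(t^2,1).$$

Applying this with $t=\Delta/U_k$ gives

$$\mathbb E_k\sqrt{U_{k+1}}\le\sqrt{U_k}+U_k^{-3/2}\Big(\frac{vU_k}{64L}-\frac v{12}\Big)\le\sqrt{U_k}-\frac v{20}(2L)^{-3/2}.$$

Since $\tau$ is bounded, optional stopping yields

$$\mathbb E\sqrt{U_\tau}\le\sqrt{U_0},\qquad\mathbb E\tau\le80L^2/v\le N/2.$$

This proves (c) and (d), and shows that $\Pr\{\tau<N\}\ge1/2$.

On $\{\tau<N\}$ we have $U_\tau/U_0\notin(0.6,1.4)$, so $Z=(U_\tau/U_0)^{1/4}$ satisfies $|Z-1|\ge1/12$. Therefore

$$2\,\mathbb EZ=1+\mathbb EZ^2-\mathbb E(Z-1)^2\le2-1/288.$$

Finally, $u_\tau\le(1+4b/L)U_\tau$ and $U_0\le(1+b/L)L$. Hence

$$\mathbb Eu_\tau^{1/4}\le(1+2b/L)(1-1/576)L^{1/4}\le0.999\,L^{1/4}.$$

**Case 2: $\mu>2\mu_0$.** Take $\tau=\tau''$. For $k<\tau$ we have $\mathbb E_k\Delta\ge\mu_0$ and $-\theta\Delta\le1$. Since $e^t\le1+t+t^2$ for $t\le1$,

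$$\mathbb E_ke^{-\theta\Delta}\le1-\theta\mu_0+\theta^2b^2=1-3\gamma.$$

By induction,

$$\mathbb E\big[e^{-\theta(U_k-U_0)};\ \tau\ge k\big]\le e^{-3\gamma k}.\tag{B.3}$$

On $\{\tau=k\}$ we have $U_k-U_0\le k/N\le\mu_0k/2$. So (B.3) gives $\Pr\{\tau=k\}\le e^{-\gamma k}$, and

$$\mathbb E[\tau;\tau<\infty]\le\sum_{k\ge1}ke^{-\gamma k}\le\gamma^{-2}\le N.$$

This is (c). The definition of $\tau''$ now gives $\mathbb E[u_\tau;\tau<\infty]\le L/2+1$, and Jensen's inequality gives (b).

On $\{\min(\tau,\sigma_\Lambda)>k\}$ we have $U_k-U_0\le\Lambda$. By (B.3), this event has probability at most $\min(1,e^{\theta\Lambda-3\gamma k})$. Summing over $k$ gives

$$\mathbb E\min(\tau,\sigma_\Lambda)\le1+(\theta\Lambda+1)/(3\gamma)\le CL\Lambda,$$

which is (d). □

To make the choice measurable in $x_0$, use $\tau'$ whenever it satisfies (b)–(d), and $\tau''$ otherwise.

### B.3 Assembling the epochs

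Put $t_0=0$. Call epoch $i$ *active* if all earlier epochs are active, $t_i<\infty$, $x_{t_i}\in\mathcal X$ and $F(x_{t_i})\ne0$. For an active epoch, let $L_i=u_{t_i}$.

- If $L_i<L_*$, call the epoch *short* and set $\tau_i=N_i=1$.
- Otherwise take $\tau_i$ and $N_i$ from Lemma 5, applied to the chain restarted at $x_{t_i}$.

Set $t_{i+1}=t_i+\tau_i$. Let $\phi_i=\max(L_i,1)^{1/4}$ for active epochs, and $\phi_i=0$ otherwise.

Every state visited during an active epoch lies in $\mathcal N'$. A short epoch has gain at least $ce^{-2L_*}$, and $e^{L_*}\le C$. By (A.2), the expected number of short epochs is at most $C$.

After a short epoch, Lemma 3 shows that the next epoch is active with $L_{i+1}\ge l$ with conditional probability at most $Ce^{L_*-l}$, for $l\ge\log K$. The conditional mean of $\phi_{i+1}$ is then at most $C$. For the other epochs we use Lemma 5(b) and the strong Markov property. Together these give

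$$\mathbb E\phi_{i+1}\le0.999\,\mathbb E\phi_i+C\Pr\{\text{epoch }i\text{ is active and short}\}.$$

Summing over $i\le j$ and letting $j\to\infty$, we obtain

$$\mathbb E\sum_i\phi_i\le C\phi_0.\tag{B.4}$$

Active epochs have $\phi_i\ge1$, so almost surely there are finitely many.

**Proof of (i).** Define

$$W=\sum_{i\text{ active}}\big(N_i+\tau_i\mathbf 1\{\tau_i<\infty\}\big),$$

where the second summand is zero if $\tau_i=\infty$. We have $N_i^{1/16}\le C\phi_i$. Subadditivity of $t\mapsto t^{1/16}$, Jensen's inequality, Lemma 5(c) and (B.4) give $\mathbb EW^{1/16}\le C\phi_0$.

On $\{\zeta=\infty\}$, the last active epoch $i$ either ends at a root or lasts forever. In the first case, $F(x_k)=0$ for $k\ge W$. In the second, $t_i\le W$ and $N_i\le W$, so Lemma 5(a) gives $|F(x_k)|\le e^{2-k/W}$ for $k\ge t_i$. For $k\le W$, use $|F(x_k)|\le K$. In both cases,

$$|F(x_k)|\le Ke^{2-k/W}\qquad\text{for all }k.$$

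Lemma 2 then gives $\sum_{j\ge k}\|x_{j+1}-x_j\|\le CWe^{-k/W}$. The iterates are Cauchy. Their limit lies in $\overline{\mathcal X}\subset\mathcal N$, where $F$ is continuous, so it is a root.

**Proof of (ii).** Let $\Lambda=\lceil\log(e/\delta)\rceil$, so that $k_\delta\le\sigma_\Lambda$. We may assume $u_0<\Lambda$, since otherwise $k_\delta=0$. Every time before $\min(\sigma_\Lambda,\zeta)$ belongs to an active epoch with $L_i<\Lambda$. By Lemma 5(d), the conditional expected number of such times in that epoch is at most $C\max(L_i,1)\Lambda\le C\Lambda^{7/4}\phi_i$. Now (B.4) gives

$$\mathbb E\min(k_\delta,\zeta)\le C\Lambda^{7/4}\phi_0\le C\Lambda^2.$$

**Proof of (iii).** The partial sums form a martingale. By (A.2), their second moments are at most $4K\eta^2$. Doob's $L^2$ inequality finishes the proof. □

## C Proof of Lemma 1 and Theorem 2

*Proof of Lemma 1.* Let $s=\eta\sqrt{G(x)}$ and $g=(P_{T(x)}-\mathbb P_n)f$, so that $|g|\le2$. Taylor's formula and the variance bound in Remark 1 give

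$$R(x^+)-R(x)\le-G(x)+s\,g^\top\xi+s^2/2\le-G(x)/2+s\,g^\top\xi.$$

Let $\vartheta=1/(4\eta^2)$. By the symmetry of $\xi$,

$$\mathbb Ee^{\vartheta sg^\top\xi}\le\cosh(2\vartheta s)\le e^{2\vartheta^2s^2}=e^{\vartheta G(x)/2}.$$

Hence $e^{\vartheta R(x_k)}$ is a nonnegative supermartingale, and the maximal inequality gives the claim. □

*Proof of Theorem 2.* Here $D^*(p)=\psi'(Pf)(f-Pf)$. All iterates therefore lie in the family

$$p_x=p^0\exp(x^\top f-\kappa(x)),\qquad x\in\mathbb R^m,$$

where $\kappa$ is the log-normalizer. Use $\mathbb B=\mathbb R^m$ and $H=\mathrm{Id}$, and write $w=\mathbb P_nf$. Up to an additive constant in $R$,

$$R(x)=\kappa(x)-x^\top w,\qquad x(\epsilon)=x+\psi'(\nabla\kappa(x))^\top\epsilon,\qquad F(x)=\Phi(\nabla\kappa(x),w),$$

where $\Phi(\beta,w)=\psi'(\beta)(w-\beta)$.

We have $0\prec\nabla^2\kappa\preceq\mathrm{Id}$. The mean map of a minimal regular exponential family is a homeomorphism onto the interior of its convex support [13, Theorem 3.6]. Thus $\nabla\kappa$ is a diffeomorphism of $\mathbb R^m$ onto $\mathcal C$.

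For $w\in\mathcal C$, the strictly convex function $R$ therefore has a minimizer, and so has compact sublevel sets. As $\psi'$ has rank $d$, each $r_x$ has a positive definite Hessian and a unique minimizer. That minimizer is smooth in $x$ by the implicit function theorem. Assumptions 1–3 thus hold on every compact $\mathcal X$, for large enough $K$.

The transversality theorem [14, Chapter 2, §3] states that if $0$ is a regular value of a smooth map $\Phi(\beta,w)$, then it is a regular value of $\Phi(\cdot,w)$ for almost every $w$. It applies because $\partial_w\Phi=\psi'(\beta)$ is onto. Let $\mathcal E$ be the exceptional set.

For $w\notin\mathcal E$, the maximum of $|F(x)|$ and the $d$th singular value of $F'(x)$ is continuous and positive. Hence Assumption 4 also holds on every compact $\mathcal X$, for large enough $K$. By Lemma 1, almost every run remains in one of the compact sets $\{R\le R(x_0)+j\}$, $j\in\mathbb N$. Applying Theorem 1(i) to each of these sets proves convergence.

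In the semialgebraic case, the exceptional set for the extension of $\psi$ is null, and it is semialgebraic by the Tarski–Seidenberg theorem. So $\mathcal E$ lies in the zero set of a nonzero polynomial $q$. Let $q_j$ be the lowest-order nonzero homogeneous part of $q$ at $P_0f$, of degree $j$. By the central limit theorem, $n^{j/2}q(\mathbb P_nf)$ converges in law to $q_j(Z)$, where $Z$ is a nondegenerate Gaussian vector. This limit is almost surely nonzero, so the probability that $\mathbb P_nf\in\mathcal E$ tends to zero. By the law of large numbers, $\mathbb P_nf\in\mathcal C$ with probability tending to one. □

## D Proof of Theorem 3

Use the setting of Appendix C with $f(o)=(o,o^2)/\sqrt2$. In the coordinates $\beta_j=Po^j$, the score is

$$F=\mathbb P_n(o-\beta_1)^2-(\beta_2-\beta_1^2).$$

Since $\partial F/\partial\beta_2=-1$, all roots are regular. Assumptions 1–4 therefore hold on every compact set.

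Let $x_*$ be the state with probabilities $(1/4,1/4,1/2)$, and let $\mathcal X$ be the closed unit ball around it. At $x_*$, the mean is $1/4$, the third central moment is $-9/32$, and

$$D^*=\tfrac18(7,-5,-1),\qquad\mathcal I=\tfrac{19}{64}.$$

Because $55\cdot7-74\cdot5-15=0$, the state $x_*$ is a root. Along the submodel, the mean has derivative $-9/32$ and the variance has derivative $\mathcal I$. The sample mean is $-5/18$. Hence

$$F'X=-2\Big(-\frac5{18}-\frac14\Big)\Big(-\frac9{32}\Big)-\frac{19}{64}=-2\mathcal I,\qquad A(x_*)=-1.$$

The expansions in Lemma 2 remain valid for $\eta=0$, since their proof does not use $1/\eta$. Below, constants depend only on this example. Write $y_k=F(x_k)$ and

$$\tilde x_k=x_k+\tfrac12X(x_*)\mathcal I(x_*)^{-1}y_k,\qquad\varrho_k=|y_k|+\|\tilde x_k-x_*\|.$$

While $\varrho_k$ is small, Lemma 2 gives

$$y_{k+1}=-y_k+O(\varrho_k^2),\qquad x_{k+1}=x_k+X(x_*)\mathcal I(x_*)^{-1}y_k+O(\varrho_k^2).$$

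It follows that $\tilde x_{k+1}=\tilde x_k+O(\varrho_k^2)$ and $\varrho_{k+1}\le\varrho_k+C\varrho_k^2$.

Since $F'(x_*)\ne0$, we can choose $x_0$ with $|y_0|=2\delta$ and $\varrho_0\le C\delta$. If $c_1$ is small enough, induction shows that for all $k\le c_1/\delta$,

$$\varrho_k\le2\varrho_0,\qquad|y_k|\ge2\delta-4Ck\varrho_0^2>\delta.$$

For small $\delta$, the run also remains in $\mathcal X$ throughout this period. Hence $\min(k_\delta,\zeta)\ge c_1/\delta$. □
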